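# Stochastic Power Control with Gaussian Measurements: The Per-User Tradeoff Between SIR Error and Efficiency

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Distributed power control is considered for a cellular uplink in which each user sees only its own noisy measurements. Averaging estimates the optimum powers with the asymptotic accuracy of a centralized estimator. The mobiles, however, transmit the unaveraged iterates, so their signal-to-interference ratios (SIRs) fluctuate more than under centralized control. We determine how much of this loss is unavoidable.

For Gaussian measurement noise and a matched Gaussian prior, we prove a joint lower bound on the SIR error and the estimation error of any user that suffers interference. It covers all distributed algorithms, including nonlinear ones that know the gains and signal through their powers. It depends on the network through one correlation coefficient, assumed nonnegative. For one user at a time, a linear algorithm attains the bound in every feasible network when the mean-square SIR error decays as $n^{-\alpha}$, $0<\alpha\le1$. It also does so for $\alpha=0$ if all other users interfere directly with that user.

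Without a prior, and for almost every vector of background noise levels, we show that efficient estimation is incompatible with logarithmic cumulative squared SIR error. The joint lower bound also extends to energy measurements in a long-block limit.

## I. INTRODUCTION AND SYSTEM MODEL

Stochastic approximation has been used to meet SIR targets with matched filters [1] and with multiuser receivers [2]. Das and Varanasi [3] added the averaging step of Ruppert and Polyak [4], [5] and obtained a mean-square error of order $1/n$ for the averaged powers. For additive Gaussian noise, even the constant in this rate is optimal [5]. Two errors matter to a user, however:

- the error in its estimate of the optimum power, which averaging reduces;
- the SIR error it experiences during adaptation, which is set by the powers actually transmitted and does not vanish under the fixed step size analyzed in [3].

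A centralized controller can minimize both at once, as Lai and Robbins showed asymptotically for scalar stochastic approximation [6]. We show that a distributed algorithm cannot, and we find the exact tradeoff for an individual user in the Gaussian model below.

The closest results on averaging concern a given recursion. For gradient problems with steps $n^{-\alpha}$, $1/2<\alpha<1$, Gadat and Panloup [7] bound the excess over the Cramér–Rao error by $O(n^{\alpha-2}+n^{-\alpha-1/2})$. Belomestny, Naumov and Samsonov [8] prove sharp lower bounds for the Gaussian approximation of that recursion. Our bound shows that the term $n^{\alpha-2}$ is forced on every distributed algorithm whose mean-square SIR error is $O(n^{-\alpha})$. Efficient distributed estimation is known when agents exchange messages [9]. Here the only medium is interference. In such problems nonlinear signalling can beat all linear strategies [10], so it is not enough to analyze linear recursions.

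There are $K$ users with fixed receivers, and any decision feedback is perfect. As in [3], the SIR targets $\gamma_j^*$ are met with equality when $w=Xw+u$. The normalized interference matrix $X$ is nonnegative, has zero diagonal and has spectral radius $\rho<1$. The vector $u$ of normalized background noise levels is unknown. Put

$$A=I-X,\qquad H=A^{-1}=\sum_{k\ge0}X^k,\qquad w^*=Hu .$$

During block $n\ge1$ the users transmit $w(n)$, and user $j$ observes the $j$th entry of

$$y(n)=-e(n)+\xi(n),\qquad e(n)=Aw(n)-u. \tag{1}$$

This is the correction term of the recursion in [3]. If $\gamma_j$ is the achieved SIR, then $e_j=w_j(1-\gamma_j^*/\gamma_j)$, so we call $e_j$ the *SIR error*.

In the *Gaussian model*, the $\xi(n)$ are independent $N(0,\Sigma)$ vectors with $\Sigma$ positive definite. The vectors $w$ and $u$ denote deviations from a nominal operating point and may have either sign. Unless stated otherwise, $u\sim N(0,\Sigma)$ independently of the noise, so the prior is worth one block of measurements. Section V derives this model from energy measurements.

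In a *distributed algorithm*, user $j$ chooses its power $w_j(n)$ and an estimate $\hat w_j(n)$ of $w_j^*$ as measurable functions of $y_j(1),\dots,y_j(n-1)$ and a shared random seed. The seed is independent of $u$ and the noise. The functions may depend on $X$ and $\Sigma$.

Fix a user $i$ whose row of $X$ is nonzero, and choose units so that $\Sigma_{ii}=1$. Define

$$V=(H\Sigma H^T)_{ii},\qquad c=(H\Sigma)_{ii}/\sqrt V,\qquad s=\sqrt{1-c^2}.$$

Thus $V$ is the Cramér–Rao constant for $w_i^*$, and $c$ is the correlation between $\xi_i$ and $(H\xi)_i$. Row $i$ of $H$ has a nonzero off-diagonal entry, so $s>0$. We assume $c\ge0$ throughout. This holds whenever $\Sigma$ has nonnegative entries, as it does for independent measurements or Gaussian symbols. The notation $\|\cdot\|$ denotes the root-mean-square norm.

## II. CENTRALIZED POWER CONTROL

Let $\mathcal F_n$ be generated by the seed and $y(1),\dots,y(n-1)$. Write $Y(n)=\sum_{k<n}y(k)$ and $W(n)=\sum_{k<n}w(k)$. Since $y(k)+Aw(k)=u+\xi(k)$, the law of $u$ given $\mathcal F_n$ is normal with covariance $\Sigma/n$ and mean

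$$\hat u(n)=\big(Y(n)+AW(n)\big)/n. \tag{2}$$

The centralized estimate of $w_i^*$ is $m_n=(H\hat u(n))_i$. Put

$$x(n)=Aw(n)-\hat u(n),\quad \delta_n=\frac{m_n-\hat w_i(n)}{\sqrt V},\quad P_n=Ex_i(n)^2,\quad \epsilon_n=nE\delta_n^2 .$$

By orthogonality,

$$Ee_i(n)^2=\frac1n+P_n,\qquad E\big(\hat w_i(n)-w_i^*\big)^2=\frac Vn(1+\epsilon_n). \tag{3}$$

A controller that transmits and reports $H\hat u(n)$ has $P_n=\epsilon_n=0$. These two quantities therefore measure the cost of decentralization.

The innovation $\eta(n)=y(n)+x(n)=u-\hat u(n)+\xi(n)$ is independent of $\mathcal F_n$. Its law is $N(0,r_n^2\Sigma)$, where $r_n=\sqrt{1+1/n}$. Write

$$\eta_i(n)=r_n\nu_n,\qquad (H\eta(n))_i=r_n\sqrt V\,(c\nu_n+s\nu_n'),$$

with $\nu_n,\nu_n'$ independent standard normal variables. Set $t_n=\sqrt{n(n+1)}$, $o_n=y_i(n)/r_n$ and $h_n=-x_i(n)/r_n$. Since $\hat u(n+1)=\hat u(n)+\eta(n)/(n+1)$,

$$o_n=h_n+\nu_n,\qquad t_n(m_{n+1}-m_n)/\sqrt V=c\nu_n+s\nu_n'. \tag{4}$$

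User $i$ must therefore track the random walk $m_n$ through a Gaussian channel whose input is its own excess SIR error.

## III. LIMITS OF DISTRIBUTED POWER CONTROL

For $0\le\alpha\le1$, define

$$p=\limsup_{n\to\infty} n^{\alpha}P_n,\qquad q=\limsup_{n\to\infty} n^{1-\alpha}\epsilon_n .$$

For $z>0$, let

$$\Phi(z)=s^2+\frac{\big(1-c\sqrt{1+z}\,\big)_+^2}{z}.$$

This equals $(\sqrt{1+z}-c)^2/z$ when $c\sqrt{1+z}\le1$, and equals $s^2$ otherwise. Let $\mathcal R_\alpha$ be the set of positive pairs $(p,q)$ satisfying

$$
\begin{cases}
q\ge\Phi(p), & \alpha=0,\\
pq\ge(1-c)^2, & 0<\alpha<1,\\
p\ge\Phi(q), & \alpha=1.
\end{cases}
$$

The case $\alpha=0$ is the fixed-step regime. There $p$ is the steady-state mean-square SIR error, and $q$ is the number of blocks by which the user's estimate lags the centralized one.

**Theorem 1:** In the Gaussian model, every distributed algorithm with finite $p$ and $q$ has $(p,q)\in\mathcal R_\alpha$.

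The link between stochastic approximation and feedback coding goes back to Schalkwijk and Kailath [11]. When $c=0$, (4) describes a Gauss–Markov source and an independent Gaussian channel, for which the optimality of linear coding is classical [12], [13]. Here the channel noise also drives the source, and independent measurements always give $c>0$. We handle this by a change of variables on the whole trajectory. Factoring an entropy backward in time, as we do, is familiar from sequential rate-distortion theory [14].

Let $G_n=t_n\delta_{n+1}-s\nu_n'$. By (4), $G_n$ is determined by $\mathcal F_n$ and $\nu_n$. Hence it is independent of $\nu_n'$, and

$$EG_n^2=n\epsilon_{n+1}-s^2. \tag{5}$$

For constants $\lambda_n,\beta_n$, define

$$\zeta_n=(1-\lambda_n)\nu_n'+(c\nu_n-\beta_no_n-\lambda_nG_n)/s .$$

The next lemma allows conditioning on an event, which will be needed in Section V.

**Lemma 1:** Let $\mathcal E$ be an event of probability $e^{-\kappa}>0$, possibly on an enlarged probability space, and let $E'$ denote expectation given $\mathcal E$. For $k\le N$, if the second moments below are finite, then

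$$
\sum_{n=k}^N\log E'o_n^2+\sum_{n=k+1}^N\log E'\zeta_n^2+\log\frac{t_k^2E'\delta_{N+1}^2}{s^2}
\ \ge\ \sum_{n=k}^N\big(E'\nu_n^2+E'\nu_n'^2-2\big)-2\kappa. \tag{6}
$$

Moreover, $\mu_n=E'[\nu_n\mid\mathcal F_n]$ and $\mu_n'=E'[\nu_n'\mid\mathcal F_n,\nu_n]$ satisfy

$$\sum_nE'(\mu_n^2+\mu_n'^2)\le2\kappa. \tag{7}$$

**Proof:** Work under the conditioned law, whose relative entropy from the original law is $\kappa$. Let $\kappa_n$ be the expected relative entropy, with respect to $N(0,I)$, of the law of $(\nu_n,\nu_n')$ given $\mathcal F_n$. This pair is $\mathcal F_{n+1}$-measurable, so the chain rule gives $\sum\kappa_n\le\kappa$. A law with mean $\mu$ has relative entropy at least $\mu^2/2$ from $N(0,1)$. Applying this to $\nu_n$ and then to $\nu_n'$ proves (7).

Write $\operatorname{ent}$ for differential entropy, and let $Z_n=\big(o_n,\ t_nm_{n+1}/(s\sqrt V)\big)$. Given $\mathcal F_n$, this is an affine image of $(\nu_n,\nu_n')$ with determinant one. The earlier $Z$'s are $\mathcal F_n$-measurable, so

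$$
\operatorname{ent}(Z_k,\dots,Z_N\mid\mathcal F_k)\ge\sum_{n=k}^N\operatorname{ent}(Z_n\mid\mathcal F_n)
=\sum_{n=k}^N\Big[\log2\pi+\tfrac12E'(\nu_n^2+\nu_n'^2)-\kappa_n\Big]. \tag{8}
$$

Now fix $\mathcal F_k$ and $o_k,\dots,o_N$. This fixes all estimates of user $i$ up to time $N+1$. By (4),

$$s\zeta_n=t_n(m_{n+1}-m_n)/\sqrt V-\beta_no_n-\lambda_nt_n\delta_{n+1}.$$

Thus the map from the second components of $Z_k,\dots,Z_N$ to $(\zeta_{k+1},\dots,\zeta_N,\ t_k\delta_{N+1}/s)$ is affine and triangular. Its diagonal entries are $-t_n/t_{n-1}$ for $k<n\le N$, followed by $t_k/t_N$. It therefore preserves volume.

The left side of (8) consequently equals

$$\operatorname{ent}(o_k,\dots,o_N,\ \zeta_{k+1},\dots,\zeta_N,\ t_k\delta_{N+1}/s\mid\mathcal F_k).$$

This is at most the sum of $\frac12\log(2\pi e\,E'T^2)$ over its $2(N-k+1)$ coordinates $T$. Comparison with (8) gives (6). ∎

**Proof of Theorem 1:** Choose $k$ so that $P_n$ and $\epsilon_n$ are finite for $n\ge k$. Apply Lemma 1 without conditioning, with $\beta_n=c/(1+P_n)$ and $\lambda_n=\lambda n^{-\alpha}$, where $\lambda\ge0$. Since $Eh_n^2\le P_n$,

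$$Eo_n^2\le1+P_n,\qquad E(c\nu_n-\beta_no_n)^2\le\frac{c^2P_n}{1+P_n}.$$

Independence of $\nu_n'$, the triangle inequality and (5) give $Eo_n^2\,E\zeta_n^2\le T_n$, where

$$T_n=(1+P_n)\left[(1-\lambda_n)^2+\frac1{s^2}\left(c\sqrt{\frac{P_n}{1+P_n}}+\lambda_n\sqrt{n\epsilon_{n+1}-s^2}\right)^2\right].$$

Hence

$$\sum_{n=k+1}^N\log T_n+\log\frac{\epsilon_{N+1}}{N+1}\ \ge\ -\log\frac{(1+P_k)t_k^2}{s^2}. \tag{9}$$

The last term on the left is at most $-\log N+O(1)$.

*Case $\alpha>0$.* We have $\log T_n\le(F(\lambda)+o(1))n^{-\alpha}$, where

$$F(\lambda)=p-2\lambda+(c\sqrt p+\lambda\sqrt q)^2/s^2 .$$

Put $\iota=1$ if $\alpha=1$, and $\iota=0$ otherwise. Then (9) forces

$$F(\lambda)\ge\iota\quad\text{for all }\lambda\ge0. \tag{10}$$

Letting $\lambda\to\infty$ shows that $q>0$. If $c\sqrt{pq}\le s^2$, take $\lambda=(s^2-c\sqrt{pq})/q$, for which $qF(\lambda)=(\sqrt{pq}+c)^2-1$. Otherwise $\sqrt{pq}+c>1/c$. In either case,

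$$(\sqrt{pq}+c)^2\ge\min\{1+\iota q,\ c^{-2}\}.$$

This proves the claim for $\alpha<1$, and for $\alpha=1$ when $c\sqrt{1+q}\le1$. In the remaining case, $F(0)\ge1$ gives $p\ge s^2=\Phi(q)$.

*Case $\alpha=0$.* By (5), $q\ge s^2$. Put $g=\sqrt{q-s^2}$ and $f=c\sqrt{p/(1+p)}$. Now (9) forces

$$(1+p)\big[(1-\lambda)^2+(f+\lambda g)^2/s^2\big]\ge1\quad\text{for all }\lambda\ge0 .$$

If $fg\le s^2$, the choice $\lambda=(s^2-fg)/q$ gives $(1+p)(f+g)^2\ge q$. Expanding, this is equivalent to

$$c\sqrt{1+p}+g\sqrt p\ge1. \tag{11}$$

If $fg>s^2$, the left side of (11) exceeds $c+s^2/c=1/c$, so (11) again holds. It implies $p>0$ and $q=s^2+g^2\ge\Phi(p)$. ∎

## IV. ATTAINING THE LIMITS WITH AVERAGING

In our notation, the averaged algorithm of [3] is

$$w(n+1)=w(n)+an^{-\alpha}y(n),\qquad \hat w(n)=W(n)/n, \tag{12}$$

with $w(1)=0$ and $a>0$. Take $a\le1$ if $\alpha=0$, and $2a(1-\rho)>1$ if $\alpha=1$. The usual covariance recursion gives $\|w(n)-w^*\|=O(n^{-\alpha/2})$. Summation by parts in

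$$Y(n)=a^{-1}\sum_{k<n}k^\alpha\big(w(k+1)-w(k)\big) \tag{13}$$

then gives $\|Y(n)\|=O(n^{\alpha/2})$. Since $m_n-\hat w_i(n)=(HY(n))_i/n$, every user has finite $p$ and $q$.

By Theorem 1, neither excess error can be reduced in order while the order of the other is kept. Only the constants can be improved, and the next theorem shows how far.

**Theorem 2:** Consider the Gaussian model. Let $0<\alpha\le1$, or let $\alpha=0$ and $X_{ij}>0$ for all $j\ne i$. For every $(p,q)\in\mathcal R_\alpha$, there is a linear distributed algorithm for which user $i$ has

$$\lim n^\alpha P_n\le p,\qquad \lim n^{1-\alpha}\epsilon_n\le q .$$

If $\alpha>0$, the powers of all users converge to $w^*$ in mean square.

The algorithm transmits the average of past powers plus a correction, a form due to Bather [15]. The gains are chosen so that the interference at user $i$ adds up the statistic that this user lacks. The convergence proof uses a weighted maximum norm, as in [16].

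**Proof:** Decrease $p$ and $q$, if necessary, until the first row of the following table holds. Put $a=\sqrt{p/q}$ and $a_n=an^{-\alpha}$, and define $\ell$ and $\theta$ by the other two rows.

| | $\alpha=0$ | $0<\alpha<1$ | $\alpha=1$ |
|---|---|---|---|
| $\sqrt{pq}+c$ | $\sqrt{1+p}$ | $1$ | $\sqrt{1+q}$ |
| $\ell$ | $1/\sqrt{1+p}$ | $1$ | $\sqrt{1+q}$ |
| $\theta$ | $2\ell a-\ell^2a^2$ | $2\ell a$ | $2\ell a-1$ |

Substitution shows that, in each column,

$$\theta q=(\ell-c)^2+s^2>0. \tag{14}$$

The users transmit $w(n)=W(n)/n+v(n)$. For $j\ne i$, let $v_j(n)=b_j(n)Y_j(n)$, where

$$
b_j(n)=\begin{cases}a_nH_{ij}/(\sqrt V X_{ij}),&X_{ij}>0,\\ n^{-\alpha/2},&X_{ij}=0.\end{cases}
$$

These gains are positive, because $H_{ij}\ge X_{ij}$. User $i$ starts from $\hat w_i(1)=0$ and uses

$$\hat w_i(n+1)=\hat w_i(n)+\frac{\ell\sqrt V}{n+1}\,y_i(n),$$

$$v_i(n)=\frac{Y_i(n)}n+\frac{a_n}{\sqrt V}\big(n\hat w_i(n)-W_i(n)-H_{ii}Y_i(n)\big).$$

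By (2), $x=Av-Y/n$ and $nm_n=W_i+(HY)_i$. Define

$$\Delta_n=n\delta_n,\qquad S_n=V^{-1/2}\sum_{j\ne i:\ X_{ij}=0}H_{ij}Y_j(n).$$

Substituting the rules above gives

$$x_i(n)=-a_n(\Delta_n-S_n), \tag{15}$$

$$\Delta_{n+1}=\Big(1+\frac1n-\ell a_n\Big)\Delta_n+\ell a_nS_n+r_n\big((c-\ell)\nu_n+s\nu_n'\big). \tag{16}$$

Let $\Delta_n^0$ solve (16) with $S_n$ omitted and $\Delta_1^0=0$. Its normalized variance $d_n=n^{-\alpha}\|\Delta_n^0\|^2$ obeys

$$d_{n+1}=\big(1-(\theta+o(1))n^{-\alpha}\big)d_n+(\theta q+o(1))n^{-\alpha},$$

by (14). Hence $d_n\to q$. We have $\epsilon_n=\|\Delta_n\|^2/n$ and $a^2q=p$, so (15) proves the two limits whenever $S_n\equiv0$. This settles $\alpha=0$.

Now let $\alpha>0$. Put $\omega=H\mathbf 1$, so that $X\omega=\omega-\mathbf 1\le\rho_1\omega$ for some $\rho_1\in(0,1)$. Let

$$U_n=\max_j\|v_j(n)\|/\omega_j,\qquad U_n^*=\max_{k\le n}U_k .$$

We show that $U_n\to0$. Below, $C$ denotes constants independent of $n$.

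The choice of gains gives $n^{-\alpha/2}\|S_n\|\le CU_n$. By (16), $D_n=n^{-\alpha/2}\|\Delta_n-\Delta_n^0\|$ satisfies

$$D_{n+1}\le\big(1-(\theta/2+o(1))n^{-\alpha}\big)D_n+Cn^{-\alpha}U_n. \tag{17}$$

Thus $D_n\le CU_n^*$, and (15) gives $\|x_i(n)\|\le Cn^{-\alpha/2}(1+U_n^*)$. The same bound holds for $\|Y_i(n)\|/n$, since $Y_i(n)=\sum_{k<n}(\eta_i(k)-x_i(k))$. From $v_i=(Xv)_i+x_i+Y_i/n$, we obtain

$$\|v_i(n)\|/\omega_i\le\rho_1U_n+Cn^{-\alpha/2}(1+U_n^*). \tag{18}$$

For $j\ne i$, we have $(1+1/n)b_j(n+1)/b_j(n)=1+o(b_j(n))$, the left side being exactly one when $b_j(n)\propto1/n$. Since $y_j=\eta_j-v_j+(Xv)_j+Y_j/n$, it follows that

$$v_j(n+1)=\big[1-(1+o(1))b_j(n+1)\big]v_j(n)+b_j(n+1)\big[(Xv(n))_j+\eta_j(n)\big]. \tag{19}$$

Fix $\rho_2\in(\rho_1,1)$ and unroll (19) from a sufficiently large fixed time. The initial value and the independent noises contribute $o(1)$ in norm, because $b_j(n)\to0$ and $\sum_n b_j(n)=\infty$. The terms $(Xv(k))_j$ have norm at most $\rho_1\omega_jU_k$. Their weights are nonnegative, sum to at most $\rho_2/\rho_1$, and individually tend to zero.

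Together with (18), this gives $U_n\le C+\rho_2U_n^*$ for large $n$, so $U_n$ is bounded. The same estimates then give $\limsup U_n\le\rho_2\limsup U_n$. Hence $U_n\to0$.

By (17), both $\|S_n\|$ and $\|\Delta_n-\Delta_n^0\|$ are $o(n^{\alpha/2})$, so the two limits are unchanged. Finally, $Y_i/n\to0$, and $Y_j/n=v_j/(nb_j)\to0$ for $j\ne i$. Therefore $x(n)\to0$, and $w(n)=H(\hat u(n)+x(n))\to w^*$ in mean square. ∎

## V. FIXED NOISE LEVELS AND ENERGY MEASUREMENTS

We first remove the prior in the regime $\alpha=1$. An algorithm may guess one value of $u$ correctly, so exceptional values must be allowed. As in Rissanen's bounds for prediction [17], they form a null set. Write $E_u$ for expectation at a fixed $u$, and define

$$R(u)=\limsup_{N\to\infty}\frac{\sum_{n\le N}E_ue_i(n)^2}{\log N},\qquad Q(u)=\limsup_{N\to\infty}\frac{\sum_{n\le N}E_u(\hat w_i(n)-w_i^*)^2}{V\log N}.$$

The centralized controller has $R=Q=1$ at every $u$.

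**Theorem 3:** Fix any distributed algorithm under Gaussian measurement noise. For Lebesgue-almost every $u$ at which $R(u)$ and $Q(u)$ are finite,

$$Q(u)>1,\qquad R(u)\ge1+\Phi(Q(u)-1)\ge2-c^2 .$$

In particular, for almost every $u$, an efficient estimate ($Q(u)\le1$) forces $R(u)=\infty$.

**Proof:** Suppose the claim fails on a set of positive measure. By countability, there are positive rationals $(p,q)\notin\mathcal R_1$, an integer $N_0$ and a set $\mathcal U$ of positive measure with the following property. For $u\in\mathcal U$ and $N\ge N_0$, the ratios defining $R$ and $Q$ are at most $1+p$ and $1+q$. Restore the Gaussian prior and condition on $\mathcal E=\{u\in\mathcal U\}$.

The noise law is unchanged, and $u-\hat u(n)=(u-\sum_{k<n}\xi(k))/n$. This vector has second-moment matrix $\Sigma/n+O(n^{-2})$. Hence $E'\nu_n^2$ and $E'\nu_n'^2$ are $1+O(n^{-2})$, and the right side of (6) is bounded.

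Also, $E'[u-\hat u(n)\mid\mathcal F_n]=E'[\eta(n)\mid\mathcal F_n]$. By (7), the conditional means of $u_i-\hat u_i(n)$ and $w_i^*-m_n$ therefore have summable second moments. Expand $e_i=x_i-(u_i-\hat u_i)$ and put $B_N=\sum_{n\le N}E'x_i(n)^2$. Cauchy–Schwarz gives

$$(1+p)\log N\ge B_N-C\sqrt{B_N}+\log N-C .$$

The same argument applies to the estimate. Consequently,

$$\sum_{n\le N}E'h_n^2\le(p+o(1))\log N,\qquad \sum_{n\le N}E'\delta_n^2\le(q+o(1))\log N. \tag{20}$$

Apply Lemma 1 with $k=1$, $\beta_n=c$ and $\lambda_n=\lambda/n$, where $\lambda\ge0$. Then $\zeta_n=(1-\lambda/n)\nu_n'-J_n$, with $J_n=(ch_n+\lambda G_n/n)/s$. By (20) and Minkowski's inequality,

$$\sum_{n\le N}E'J_n^2\le\big((c\sqrt p+\lambda\sqrt q)^2/s^2+o(1)\big)\log N .$$

The cross terms are $E'h_n\nu_n=E'h_n\mu_n$ and $E'J_n\nu_n'=E'J_n\mu_n'$. By (7), their absolute values sum to $O(\sqrt{\log N})$. Using $\log z\le z-1$, the first two sums in (6) thus total at most $(F(\lambda)+o(1))\log N$.

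By (20), $E'\delta_{N+1}^2\le(q+1)/N$ for infinitely many $N$. So (6) forces $F(\lambda)\ge1$ for every $\lambda\ge0$. As shown after (10), this implies $(p,q)\in\mathcal R_1$, a contradiction. ∎

One consequence is that the transmitted powers cannot have the mean-square accuracy of the averaged ones.

**Corollary 1:** In the setting of Theorem 3, for almost every $u$, the matrix inequality

$$nE_u(w(n)-w^*)(w(n)-w^*)^T\preceq(\phi+o(1))H\Sigma H^T$$

implies $\phi\ge\frac14(1+\sqrt{5-4c}\,)^2>1$.

**Proof:** Take $\hat w_i=w_i$. Then $R,Q\le\phi$, so $\phi>1$ and $\phi-1\ge\Phi(\phi-1)$. Put $z=\sqrt\phi$. If $cz\le1$, the inequality reads $z^2-z\ge1-c$. If $cz>1$, then $z^2-z\ge z-1>1-c$. Solving the quadratic gives the claim. ∎

For $\Sigma=I$ and equal cross gains, $c\to K^{-1/2}$ as $\rho\to1$. In large, heavily loaded networks of this kind, the bound approaches $(3+\sqrt5)/2\approx2.618$.

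We next turn to the measurements used in [3]. A block provides $L$ vectors of scaled soft outputs $z(l)=\sigma(l)+\psi(l)$, and

$$y_j=\frac1L\sum_{l=1}^Lz_j(l)^2-(1+\gamma_j^*)w_j,$$

where $w$ for the moment denotes absolute powers. The signal $\sigma$ is the output of a fixed finite-memory linear filter driven by the users' symbols, those of user $k$ being multiplied by $\sqrt{w_k}$. It satisfies $E\sigma_j(l)^2=\gamma_j^*w_j+(Xw)_j$. The symbols are i.i.d. with zero mean, unit variance and finite fourth moment, and each block uses fresh symbols. This allows binary symbols and asynchronous out-of-cell users.

The noises $\psi(l)$ are i.i.d. centered Gaussian vectors, independent of the symbols, with covariance $\Psi+L^{-1/2}\operatorname{diag}(u)$ and $\Psi$ positive definite. We thus assume that the noise level at each filter output is separately uncertain, on the scale that one block resolves.

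Subtract from the powers and estimates their optimum values at $u=0$. Multiply these differences, and $y$, by $\sqrt L$. Then (1) holds with noise that is non-Gaussian and depends on $(w,u)$. Let $\Sigma$ be its limiting covariance at $w=u=0$. Draw $u$ from $N(0,\Sigma)$, conditioned on the covariance of $\psi$ being positive definite.

**Theorem 4:** For each $L$, take any distributed algorithm for this energy measurement model. Suppose that, for each $n$, the scaled powers $w(n)$ are bounded in probability as $L\to\infty$. Define $P_n$ and $\epsilon_n$ by (3), with the left sides replaced by their upper limits as $L\to\infty$. Then the conclusion of Theorem 1 holds.

**Proof:** We first show that the measurement noise tends to $N(0,\Sigma)$ in total variation, uniformly for bounded $(w,u)$. Take any bounded sequence of such pairs. For a small fixed $\tau>0$, write $\psi=\psi'+\tau\psi''$, with $\psi''$ an independent standard normal vector. Put $\Lambda_j=\sum_l(\sigma_j(l)+\psi_j'(l))^2$.

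By rotation invariance, the energies $\sum_lz_j(l)^2$ have the joint law of $(\sqrt{\Lambda_j}+\tau g_j)^2+\tau^2\chi_j$. Here the $g_j\sim N(0,1)$ and $\chi_j\sim\chi^2_{L-1}$ are independent of each other and of $\Lambda$. The scaled noise can therefore be written as

$$\xi_j=\Theta_j+2\tau\sqrt{\Lambda_j/L}\;g_j+\tau^2L^{-1/2}g_j^2,$$

with $(\Theta,\Lambda)$ independent of $g$.

The central limit theorem for finitely dependent variables shows that $\Theta$ converges weakly to a centered normal law that does not depend on the chosen sequence. Each $\Lambda_j/L$ converges in probability to a positive constant. Up to a vanishing total variation error, $\xi$ is thus $\Theta$ plus an independent, fixed, nondegenerate normal vector. The density of this sum converges pointwise, and Scheffé's lemma gives the claim.

Now fix $N$ and run the same algorithm, with the same seed, in the Gaussian model. Couple $u$, and then the successive measurements, maximally. By the claim and boundedness in probability, the event $\mathcal E$ that $u,y(1),\dots,y(N)$ agree in the two models has probability $e^{-\kappa}\to1$. Given $\mathcal E$, each mean-square error up to time $N+1$ in the Gaussian model is at most $e^\kappa$ times the corresponding error in the energy model.

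If $Z$ is standard normal and independent of a $\sigma$-field $\mathcal H$, then $E'Z^2\to1$. As in (7), we also have $E'\big[(E'[Z\mid\mathcal H])^2\big]\le2\kappa$. Hence

$$E'(T+bZ)^2=E'T^2+b^2+o(1)$$

for fixed $b$ and $\mathcal H$-measurable $T$, provided either side stays bounded. Every orthogonality relation used in (3), (5) and the bound by $T_n$ has this form. The right side of (6) tends to zero. Letting $L\to\infty$ in Lemma 1 therefore gives (9), together with $n\epsilon_{n+1}\ge s^2$. The rest of the proof of Theorem 1 used only these inequalities. ∎

## VI. NUMERICAL EXAMPLE

**Example 1:** Take two users with $X_{12}=X_{21}=\rho$, $\Sigma=I$ and $0<\alpha<1$. Then $c=(1+\rho^2)^{-1/2}$. For algorithm (12), the covariance recursion gives $n^\alpha\operatorname{Cov}(w(n)-w^*)\to aH/2$, so $p=a/2$.

The partial sums of $w(k)-w^*$ have norm $O(\sqrt n)$. A second summation by parts in (13) therefore gives $Y(n)=n^\alpha(w(n)-w^*)/a+o(n^{\alpha/2})$ in norm, and so $n^{-\alpha}\operatorname{Cov}Y(n)\to H/(2a)$. Plain averaging thus has

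$$pq=\frac{(H^3)_{11}}{4(H^2)_{11}}=\frac{1+3\rho^2}{4(1-\rho^4)} .$$

Suppose instead that both users keep the same transmitted powers but report the corrected average

$$\hat w_j(n)=\frac1n\Big(W_j(n)+\frac{1+\rho^2}{1-\rho^2}Y_j(n)\Big).$$

For user 1, $m_n-\hat w_1(n)=H_{12}(Y_2-\rho Y_1)/n$, and symmetrically for user 2. Both users then have $pq=\rho^2/(4(1+\rho^2))$. The table evaluates these formulas.

| $\rho$ | Plain averaging | Corrected averaging | Per-user optimum $(1-c)^2$ |
|---|---|---|---|
| 0.5 | 0.467 | 0.050 | 0.011 |
| 0.9 | 2.49 | 0.112 | 0.066 |
| 0.99 | 25.0 | 0.124 | 0.084 |

As $\rho\to1$, plain averaging misses the optimum by an unbounded factor. In the same limit, the correction brings both users simultaneously within a factor of $1.46$.

## VII. CONCLUSIONS

A user learns about the rest of the network only through fluctuations of its own SIR. In the Gaussian model, this imposes a tradeoff between SIR error and estimation accuracy on every distributed algorithm. The averaged algorithm of [3] has the best possible exponents, while its constants can be far from optimal. Under the conditions of Theorem 2, a linear algorithm attains the optimal constants for any one designated user, so nonlinear signalling gains nothing for that user.

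Theorem 2 does not optimize the errors of the other users, and for $\alpha=0$ it makes no claim about them. We have not determined the constants attainable by all users simultaneously, or the tradeoff for energy measurements at a fixed block length.
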